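\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\R{\mathbb{R}}
\def\Res{\mathcal{R}}
\def\a{\alpha}
\def\e{\varepsilon}
\def\d{\delta}
\def\tran{\mathsf{T}}
\def\one{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{algo}{Algorithm}

\begin{document}

\title[Edge sampling using neighborhood networks]{Edge sampling using neighborhood networks:\\ linear size and an exact threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
How many edges must a spectral sparsifier keep if each edge decides its weight from its own neighborhood? We answer this question for networks of bounded degree. Let $\a_r n$ be the sum of the effective resistances of the edges, each computed within distance $r$ of the edge. For every $\gamma>0$, a method of radius $O((\log\log n)^7)$ keeps $(\a_r+\gamma)n$ edges and preserves the Laplacian up to a factor independent of $n$. Once $\a_r$ has stabilized, no local method can keep asymptotically fewer than $\a_r n$. For finite models of a Cayley graph, this threshold is one plus the first $\ell^2$-Betti number of the group. The main tool is a local version of the Batson--Spielman--Srivastava theorem. With radius of the same order and no bound on the degrees, it also approximates the normalized Laplacian of every network with $O(n/\e^2)$ edges, and it gives linear-size spectral sparsifiers whenever the Ollivier curvature is bounded away from $-2$. For the normalized Laplacian we prove that bounded radius is not enough.
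\end{abstract}

\maketitle

\section{Introduction}

Large networks are usually stored and processed in pieces. A procedure for discarding edges is therefore most useful when the decision about an edge involves only the nearby part of the network. This paper asks how much sparsity is lost by imposing that restriction.

Let $G=(V,E)$ be a simple undirected network with $n$ nodes, degree matrix $D=\diag(d_i)$ and Laplacian $L_G$. A weighted subnetwork $H$ has the \emph{strong spectral property} \cite{ST} if
\begin{equation}\label{eq:strong}
(1-\e)L_G\preceq L_H\preceq(1+\e)L_G .
\end{equation}
Independent sampling by effective resistances achieves \eqref{eq:strong} with $O(n\log n/\e^2)$ edges \cite{SS}. Batson, Spielman and Srivastava \cite{BSS} removed the logarithm. Both constructions depend on the whole network.

Le \cite{Le} showed that local information can suffice. If the ends of an edge $e$ have $t_e$ common neighbors, then sampling in proportion to $2/(t_e+2)$ gives \eqref{eq:strong} with $O(\a n\log n/\e^2)$ edges, where $\a=\frac1n\sum_e 2/(t_e+2)$. That paper closes by asking how to measure and use the local connectivity of entire neighborhood networks.

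There is a natural candidate. Let $B_r(e)$ be the subnetwork induced by the nodes within distance $r$ of an end of $e$, let $\Res_r(e)$ be the effective resistance of $e$ in $B_r(e)$, and put
\begin{equation}\label{eq:alpha}
\a_r=\a_r(G)=\frac1n\sum_{e\in E}\Res_r(e).
\end{equation}
Rayleigh monotonicity gives $\a\ge\a_1\ge\a_2\ge\cdots$. For connected $G$ the sequence ends at $1-1/n$, by Foster's theorem. Independent sampling by $\Res_r$ gives \eqref{eq:strong} with $O(\a_rn\log n/\e^2)$ edges. Because of the logarithm, however, it keeps every edge of a large network of bounded degree, so it does not tell us whether $\a_r$ is the right parameter. We show that it is, including the leading constant.

\subsection{Our contributions}
First, in Section~\ref{sec:method} we prove a local version of the theorem of \cite{BSS}. Edge weights perform independent random walks, and an edge pauses when a few moments of the current error, seen from that edge, are too large. For fixed $\e$ the method looks to distance $O((\log\log n)^7)$, yet it controls the operator norm on the whole network with no logarithmic loss.

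Second, in Section~\ref{sec:neighborhood} we apply the method to neighborhood networks. For bounded degrees it achieves \eqref{eq:strong} with $O(\a_rn/\e^2)$ edges, where the implied constant is absolute. It also achieves a constant-factor approximation with $(\a_r+\gamma)n$ edges, and we prove a matching lower bound for all local methods. This identifies the exact edge density at which local spectral sparsification becomes possible (Corollary~\ref{cor:threshold}).

Third, Section~\ref{sec:dense} treats arbitrary degrees. The normalized Laplacian of every network can be approximated locally with $O(n/\e^2)$ edges. The same size suffices for \eqref{eq:strong} if the curvature is bounded away from its least possible value $-2$. The corresponding result in \cite{Le} requires positive curvature and $O(n\log n/\e^2)$ edges.

Finally, in Section~\ref{sec:radius} we show that the radius in our general theorem has to grow with $n$.

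\subsection{Related work}
Faster constructions of linear-size sparsifiers are given in \cite{LS,JRT,Vaughn}, and constructions by partial coloring in \cite{RR,LWZ}. They use global quantities such as resolvents or matrix powers of order $\log n$. We borrow the scheme of repeated partial coloring from Reis and Rothvoss \cite{RR}. Excluding the coordinates on which a potential is too sensitive is also a known device in that literature. A recent instance close to ours is \cite[Lemma 3]{Vaughn}, which applies a resolvent test before revealing each random sign. The new point here is that a test of degree $O(\log\log n)$ suffices.

The distributed and parallel sparsifiers of \cite{KX,BZ} work on all networks, with polylogarithmic factors in both size and depth. Sun and Zanetti \cite{SZ} sample by degrees and preserve clusters with a logarithmic loss in size. Sparsifiers with additive error are constructed centrally in \cite{BST}. Becchetti et al.\ \cite{BCNPT} find a bounded-degree expander inside a regular expander of degree $\Omega(n)$ in $O(\log n)$ rounds. Local constructions of connected subnetworks with $(1+\gamma)n$ edges are known under non-expansion assumptions \cite{LMRRS}.

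Our analysis is related in spirit to three results on random matrices: regularizing a few nodes restores concentration \cite{LLV}, delocalization removes the logarithm from matrix concentration \cite{BBvH}, and a condition at radius $(\log\log n)^2$ controls a random signing of a regular graph \cite{MOP}. We do not use these results. In Section~\ref{sec:neighborhood} we do use a determinant argument of L\"uck \cite{Luck} and the trace on unimodular networks \cite{AL}.

\section{Edge sampling using local moments}\label{sec:method}

Give every edge an independent uniform random seed. A \emph{method of radius $R$} assigns to each edge a weight $w_e\ge0$ that depends only on $n$, the input parameters and the isomorphism class of $(B_R(e),e)$ with its seeds. Its output $H$ consists of the edges of positive weight, and $|H|$ is their number. Such a method runs in $O(R)$ rounds of communication between neighbors, with no limit on message size. Networks need not be connected. We assume $n\ge16$, write $C$ for absolute constants and $|\cdot|$ for the Euclidean norm, and set
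\[
\ell(n,\e)=\e^{-2}\big[\log(\e^{-1}\log n)\big]^7 .
\]

Our method takes as input one vector $v_e$ for each edge. We say that the family $(v_e)$ has \emph{range} $\rho\ge1$ if, for every $e$, the inner products $\langle v_e,v_f\rangle$ vanish for edges $f$ outside $B_\rho(e)$ and can be computed from $B_\rho(e)$. The signs of the vectors will play no role. The family may depend on a separate part of the seeds, on which we then condition.

\begin{algo}[Sampling using local moments]\label{alg}
Let $c_0$ be a small and $C_1$ a large absolute constant. Put
\[
p=\lceil C_1\log(\e^{-1}\log n)\rceil,\quad
\eta=\frac1{\lceil p^{5/2}/\e\rceil},\quad T=\frac4{\eta^2},\quad
\d_j=\Big(\frac87\Big)^j\frac{c_0\e^2}{\log n},
\]
and let $J$ be the largest $j$ with $\d_j\le c_0\e^2$. Independently for each edge, set $w_e=1/\pi_e$ with probability $\pi_e=\min\{1,|v_e|^2/\d_0\}$, and $w_e=0$ otherwise. Then for $j=1,\dots,J$ run the following \emph{phase}, with $\d=\d_j$, on the edges of positive weight.
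\begin{enumerate}[1.]
\item Set $u_e=\sqrt{w_e/2}\,v_e$ and $x_e=0$.
\item For $t=0,\dots,T-1$, let $X_t=\sum_ex_eu_eu_e^\tran$ and $\lambda_t=32\sqrt\d\,(1+\eta^2/8)^t$, and compute
\begin{equation}\label{eq:score}
\sigma_e(t)=\sum_{k=0}^p(k+1)^2\,\big|(X_t/\lambda_t)^ku_e\big|^2 .
\end{equation}
Call $e$ \emph{active} if $|x_e|<1$ and $\sigma_e(t)\le\d$. Simultaneously add to each active $x_e$ an independent uniform element of $\{-\eta,\eta\}$.
\item Replace $w_e$ by $(1+x_e)w_e$.
\end{enumerate}
If $\e<1/n$ or $n$ is below an absolute constant, simply return $w_e=1$ for all $e$.
\end{algo}

\begin{theorem}[Local sampling of linear size]\label{thm:core}
Let $(v_e)_{e\in E}$ have range $\rho$ and satisfy $\sum_ev_ev_e^\tran\preceq I$. Let $N=\sum_e|v_e|^2$ and $\e\in(0,1)$. Algorithm~\ref{alg} has radius at most $C\rho\,\ell(n,\e)$ and satisfies $\E|H|\le C(N+1)/\e^2$. With probability at least $1-1/n$,
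\[
\Big\|\sum_{e\in E}(w_e-1)v_ev_e^\tran\Big\|\le\e .
\]
\end{theorem}

Moments of order $p=O(\log\log n)$ cannot by themselves bound an operator norm in dimension $n$. They show that few eigenvalues of $X_t$ are large, so that few edges pause, but they do not exclude outliers. The test \eqref{eq:score} has a second effect: every active vector has a component of length at most $2^{-p}$ in the span of the outlying eigenvectors. On that span the factor $2^{-p}$ absorbs the logarithmic loss in matrix concentration, and so the outliers move very slowly. The proof is in Appendix~\ref{app:method}.

\section{Edge sampling using neighborhood networks}\label{sec:neighborhood}

Orient the edges arbitrarily. A \emph{gradient} is a vector $\theta\in\R^E$ of the form $\theta_{(i,j)}=x_j-x_i$; it satisfies $|\theta|^2=x^\tran L_Gx$. For a subnetwork $B$, let $P_B$ be the projection of $\R^E$ onto the orthogonal complement of the cycle space of $B$. For an edge $e$ of $B$, the vector $P_B\one_e$ is the unit electrical current between the ends of $e$ in $B$, and $|P_B\one_e|^2$ is the effective resistance \cite{LP}.

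\subsection{Linear size}
The vector $z_e=\one_e-P_{B_r(e)}\one_e$ is a circulation in $B_r(e)$. Define the \emph{overlap} of $e$ to be $\sum_f|\langle z_e,z_f\rangle|$.

\begin{theorem}[Sampling using local resistances]\label{thm:linear}
Let $r,K\ge1$ and $\e\in(0,1)$. There is a method of radius $Cr\sqrt K\,\ell(n,\e)$ whose output on every network satisfies \eqref{eq:strong} with probability at least $1-1/n$, and
\[
\E|H|\le C(\a_rn+b_K)/\e^2,
\]
where $b_K$ is the number of edges with overlap greater than $K$.
\end{theorem}

If the degrees are at most $\Delta$, then $b_K=0$ for $K=2\Delta^{2r+1}$, so $\Delta$ affects only the radius. Much smaller $K$ can suffice. The $d$-dimensional hypercube has no triangles and $\a=d/2$. But $\Res_1(e)=3/(d+2)$, so $\a_1<3/2$, and all its overlaps are at most $16$.

\subsection{The exact threshold}
If we ask only for approximation within a constant factor, the constant in front of $\a_r$ becomes one.

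\begin{theorem}[Upper bound]\label{thm:upper}
For all $\Delta,r\ge1$ and $\gamma>0$ there are $c,C',n_0>0$ and a method of radius $C'(\log\log n)^7$ with the following property. On every network with $n\ge n_0$ nodes and degrees at most $\Delta$, it outputs an unweighted subnetwork $H$ with
\[
\E|H|\le(\a_r+\gamma)n,
\]
and $cL_G\preceq L_H\preceq L_G$ with probability at least $1-1/n$.
\end{theorem}

For the converse, fix $\Delta$. Call a method \emph{valid} if, for some $c>0$ independent of $n$, its output satisfies $cL_G\preceq L_H\preceq c^{-1}L_G$ with probability $1-o(1)$, uniformly over networks with $n$ nodes and degrees at most $\Delta$.

Let $G_n$ be such networks, with $n$ ranging over an infinite set. Assume that they \emph{converge locally}, that is, the law of the ball of any fixed radius around a uniform node converges. Every sequence has a subsequence with this property. Define
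\[
\a_\infty=\lim_{r\to\infty}\lim_{n\to\infty}\a_r(G_n).
\]
A method of growing radius $R_n$ might profit from cycles that disappear in the limit. We exclude this by assuming that the local resistances have stabilized:
\begin{equation}\label{eq:stable}
R_n\to\infty\qquad\text{and}\qquad\a_{3R_n}(G_n)\to\a_\infty .
\end{equation}

\begin{theorem}[Lower bound]\label{thm:lower}
Under \eqref{eq:stable}, the output $H_n$ on $G_n$ of any valid method of radius $R_n$ satisfies $\E|H_n|\ge(\a_\infty-o(1))n$.
\end{theorem}

The method in Theorem~\ref{thm:lower} may use weights, and it need not be unbiased or sample independently. Together the two theorems give the following.

\begin{corollary}[Exact threshold]\label{cor:threshold}
Assume \eqref{eq:stable} and $R_n/(\log\log n)^7\to\infty$. Then the infimum of $\limsup_n\E|H_n|/n$ over all valid methods of radius $R_n$ equals $\a_\infty$.
\end{corollary}

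The number $2\a_\infty$ is the expected degree in the free uniform spanning forest of the limit network. If the limit is a Cayley graph of an infinite group $\Gamma$, that degree is $2+2\beta_1^{(2)}(\Gamma)$, where $\beta_1^{(2)}$ is the first $\ell^2$-Betti number \cite{Lyons,LP}. In that case the threshold is
\[
\a_\infty=1+\beta_1^{(2)}(\Gamma),
\]
whatever the generating set.

For example, fix finitely many generators of $SL_k(\mathbb Z)$, and let $G_n$ be the Cayley graphs of the quotients modulo primes. These are expanders, and they agree with the infinite Cayley graph up to a radius of order $\log n$. Thus Corollary~\ref{cor:threshold} applies whenever $(\log\log n)^7\ll R_n\ll\log n$. The Betti number is $1/12$ for $k=2$ and $0$ for $k\ge3$. So the threshold is $13n/12$ edges for $k=2$. For $k\ge3$ a local method finds a spanning expander with only $(1+\gamma)n$ edges.

Gaboriau \cite{Gab} asked whether $1+\beta_1^{(2)}$ equals the cost of a group. A finite version of cost is the least edge density of networks that preserve distances within a constant factor \cite{Elek}. Corollary~\ref{cor:threshold} proves a formula of the same shape for local spectral approximation. It does not bound the cost, since $H$ need not preserve distances.

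\section{Networks with arbitrary degrees}\label{sec:dense}

\subsection{The normalized Laplacian}
For spectral clustering it is often enough to approximate $D^{-1/2}L_GD^{-1/2}$ in operator norm, that is, to have
\begin{equation}\label{eq:additive}
-\e D\preceq L_H-L_G\preceq\e D .
\end{equation}
This requires no assumption of local connectivity.

\begin{corollary}[Sampling every network]\label{cor:additive}
For $\e\in(0,1)$ there is a method of radius $C\ell(n,\e)$ that on every network satisfies $\E|H|\le Cn/\e^2$ and achieves \eqref{eq:additive} with probability at least $1-1/n$.
\end{corollary}

Both Laplacians annihilate constant vectors. Hence, if the normalized Laplacian of $G$ has spectral gap $\lambda$, then \eqref{eq:additive} implies \eqref{eq:strong} with $\e/\lambda$ in place of $\e$. In particular, an expander of any degree can be reduced to a weighted expander with $O(n)$ edges in $O((\log\log n)^7)$ rounds.

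\subsection{Curvature}
Let $m_i$ be the uniform measure on the neighbors of $i$. The curvature \cite{Oll} of an edge $(i,j)$ is $\kappa(i,j)=1-W_1(m_i,m_j)$, where $W_1$ is the transportation distance for the graph metric. Neighbors of $i$ are within distance three of neighbors of $j$, so $\kappa\ge-2$.

\begin{theorem}[Sampling under a curvature bound]\label{thm:curv}
Let $\gamma,\e\in(0,1)$. There is a method of radius $C\ell(n,\gamma\e)$ whose output on every network satisfies \eqref{eq:strong} with probability at least $1-1/n$, and
\[
\E|H|\le\frac{Cn}{\gamma^3\e^2}+\big|\{e\in E:\kappa(e)<-2+\gamma\}\big| .
\]
\end{theorem}

The size bound has to diverge as $\gamma\to0$. A $d$-regular network of girth greater than $2R+5$ has curvature $-2+4/d$. Each of its edges is a bridge in its neighborhood of radius $R$. A method of radius $R$ that is correct on all networks must therefore keep almost all of the $dn/2$ edges.

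\section{Bounding the radius from below}\label{sec:radius}

The radius in Corollary~\ref{cor:additive}, and hence in Theorem~\ref{thm:core}, cannot be made independent of $n$.

\begin{theorem}[Bounded radius is not enough]\label{thm:radius}
For every $C_0\ge1$ there is $c>0$ such that the following holds for large $n$. Suppose that a method of radius $R$, on every network with $n$ nodes and degrees at most $\lceil16C_0\rceil$, satisfies $\E|H|\le C_0n$ and achieves \eqref{eq:additive} for $\e=1/3$ with probability at least $1/2$. Then $R\ge c\log\log\log n$. If each seed has at most $\sqrt{\log n}$ bits, then $R\ge c\log\log n$.
\end{theorem}

On these networks and for large $n$, the method of Corollary~\ref{cor:additive} has $\pi_e=1$ and uses only $JT=O((\log\log n)^6)$ bits per edge. Its radius is thus optimal up to the exponent among methods with short seeds.

\section{Discussion}
For networks of bounded degree, the sum of the local effective resistances determines how far a local method can sparsify. Several questions remain. We do not know whether the dependence on the overlap can be removed from Theorem~\ref{thm:linear}. The bounds on the radius do not match, and we have not optimized the exponent $7$. Theorem~\ref{thm:radius} concerns \eqref{eq:additive} and does not show that the radius in Theorem~\ref{thm:upper} must grow. Finally, the results are asymptotic. The constant $c$ in Theorem~\ref{thm:upper} is very small, and we have not tested Algorithm~\ref{alg} on data.

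\appendix

\section{Proofs of results in Section~\ref{sec:method}}\label{app:method}

We use three standard inequalities. Let $s_e,s_e'$ be independent uniform signs. The matrix Khintchine inequality \cite{Buch}, together with $(2b-1)!!\le b^b$, gives for symmetric matrices $A_e$ and integers $b\ge1$
\begin{equation}\label{eq:khin}
\E\Tr\Big(\sum_es_eA_e\Big)^{2b}\le b^b\,\Tr\Big(\sum_eA_e^2\Big)^b .
\end{equation}
Let $q=2\lceil10\log n\rceil$. For matrices with at most $n^2$ rows and columns, applying \eqref{eq:khin} to their symmetric dilations gives
\begin{equation}\label{eq:khin2}
\Big(\E\Big\|\sum_es_eA_e\Big\|^q\Big)^{1/q}\le C\sqrt q\,
\max\Big\{\Big\|\sum_eA_eA_e^\tran\Big\|,\Big\|\sum_eA_e^\tran A_e\Big\|\Big\}^{1/2}.
\end{equation}
The decoupling inequality \cite[Theorem 8.11]{FR} gives
\begin{equation}\label{eq:dec}
\E\Big\|\sum_{e\ne f}s_es_fA_{ef}\Big\|^q\le4^q\,\E\Big\|\sum_{e\ne f}s_es_f'A_{ef}\Big\|^q .
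\end{equation}
Finally, consider a sum of independent centered symmetric $k\times k$ matrices, each of norm at most $L$, whose expected squares sum to at most $\sigma^2I$. By the matrix Bernstein inequality \cite{Tropp}, its norm exceeds $a$ with probability at most $2k\exp(-a^2/(2\sigma^2+2La/3))$.

We work in the span of the $v_e$, which has dimension at most $n^2$. The first four lemmas concern a single phase. We condition on its input, which consists of $m$ vectors $u_e$, and we assume
\[
S:=\sum_eu_eu_e^\tran\preceq I .
\]
Write $\nu=\Tr S$, $\lambda=32\sqrt\d$ and $Y_t=X_{t+1}-X_t$. Note that $\lambda\le\lambda_t\le2\lambda$ and $\|Y_t\|\le\eta$. Also $x_e\in[-1,1]$ at all times, because $1/\eta$ is an integer.

\begin{lemma}[Low moments]\label{lem:moments}
For $0\le t\le T$ and $1\le b\le p$, we have $\E\Tr(X_t/\lambda_t)^{2b}\le\nu/(b+1)^4$.
\end{lemma}

\begin{proof}
We use induction on $t$, starting from $X_0=0$. Assume the claim at time $t$. Put $X=X_t/\lambda_t$, $Y=Y_t/\lambda_t$ and $\mu_k(e)=|X^ku_e|^2$. Since $\sum_e\mu_k(e)=\Tr(SX^{2k})$ and $S\preceq I$,
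\begin{equation}\label{eq:mu}
\E\sum_e\mu_k(e)\le\frac{\nu}{(k+1)^4},\qquad0\le k\le p .
\end{equation}
Fix $b$ and let $a=\nu/(b+1)^4$. Expand $\E\Tr(X+Y)^{2b}$ according to the number of factors $Y$. The term with no such factor is at most $a$. Terms with an odd number of them vanish, because $Y$ has a symmetric distribution given the past.

The terms with two factors $Y$ sum to
\[
b\sum_{i+j=2b-2}\E\Tr(X^iYX^jY)
=\frac{b\eta^2}{\lambda_t^2}\,\E\sum_{e\text{ active}}\ \sum_{i+j=2b-2}(u_e^\tran X^iu_e)(u_e^\tran X^ju_e).
\]
For odd exponents, the Cauchy--Schwarz inequality gives
\[
\big|u_e^\tran X^{2i+1}u_e\big|\,\big|u_e^\tran X^{2j+1}u_e\big|
\le\sqrt{\mu_i\mu_{i+1}\mu_j\mu_{j+1}}
\le\tfrac12(\mu_{i+1}\mu_j+\mu_i\mu_{j+1}).
\]
An active edge has $\mu_j\le\d/(j+1)^2$, so its inner sum is at most
\[
2\sum_{i+j=b-1}\mu_i\mu_j\le4\d\sum_{0\le j\le(b-1)/2}\frac{\mu_{b-1-j}}{(j+1)^2}.
\]
For these $j$, \eqref{eq:mu} gives $\E\sum_e\mu_{b-1-j}(e)\le16a$. Hence the terms with two factors $Y$ contribute at most $128\,ab\eta^2\d/\lambda^2=ab\eta^2/8$.

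For the remaining terms, note that active edges have $|u_e|^2\le\d$. By \eqref{eq:khin} and $\Tr S^b\le\nu\le16^ba$,
\[
\E\Tr Y^{2b}\le(b\eta^2\d/\lambda^2)^b\Tr S^b\le a\omega^{2b},\qquad\omega=\sqrt b\,\eta/8 .
\]
Apply H\"older's inequality, first for Schatten norms and then for expectations. A product with $k$ factors $Y$ and $2b-k$ factors $X$ then has expected trace at most $a\omega^k$. Since $b^5\eta^2\le1$, we have $2b\omega\le1$, and the terms with $k\ge4$ contribute at most
\[
a\sum_{k\ge4}\frac{(2b\omega)^k}{k!}\le a(2b\omega)^4=\frac{ab^6\eta^4}{256}\le\frac{ab\eta^2}8 .
\]
Altogether $\E\Tr(X+Y)^{2b}\le a(1+b\eta^2/4)\le a(1+\eta^2/8)^{2b}$. Since $\lambda_{t+1}=(1+\eta^2/8)\lambda_t$, this is the claim at time $t+1$.
\end{proof}

\begin{lemma}[Progress in one phase]\label{lem:progress}
The expected number of edges of positive weight after the phase is at most $3m/4+2\nu/\d$.
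\end{lemma}

\begin{proof}
By \eqref{eq:mu}, $\E\sum_e\sigma_e(t)\le2\nu$. So at each step the expected number of edges with $\sigma_e(t)>\d$ is at most $2\nu/\d$. Each $x_e$ is a martingale in $[-1,1]$, so the expected number of steps at which $e$ is active is at most $\eta^{-2}=T/4$.

At the end of the phase, let $U$ count the edges with $|x_e|<1$, and let $U_-$ count those with $x_e=-1$. At every step, an edge counted by $U$ either is active or has $\sigma_e(t)>\d$. Therefore $\E U\le m/4+2\nu/\d$. The sum $\sum_ex_e$ has mean zero and is at least $m-2U-2U_-$. It follows that $\E U_-\ge m/2-\E U\ge m/4-2\nu/\d$.
\end{proof}

\begin{lemma}[A step seen from a delocalized subspace]\label{lem:deloc}
Let $\Pi$ be an orthogonal projection, and let $W=\sum_es_eu_eu_e^\tran$, where the sum is over a fixed set of edges with $|u_e|^2\le\d$ and $|\Pi u_e|\le\zeta$. With probability at least $1-2n^{-20}$,
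\[
\|\Pi W\Pi\|\le C\zeta\log n\qquad\text{and}\qquad\|W\Pi\|^2\le\d+C\zeta\log n .
\]
\end{lemma}

\begin{proof}
Let $a_e=\Pi u_e$, let $A$ be the matrix with columns $a_e$, and let $\Theta_{ef}=\langle u_e,u_f\rangle$. Then $\|A\|\le1$ and $0\preceq\Theta\preceq I$. By \eqref{eq:khin2}, $(\E\|\Pi W\Pi\|^q)^{1/q}\le C\sqrt q\,\zeta$. Next,
\[
\Pi W^2\Pi=\sum_e|u_e|^2a_ea_e^\tran+\Psi,\qquad
\Psi=\sum_{e\ne f}s_es_f\Theta_{ef}\,a_ea_f^\tran ,
\]
and the first sum has norm at most $\d$. The decoupled version of $\Psi$ is
\[
\sum_es_ea_eg_e^\tran,\qquad g_e=\sum_{f\ne e}s_f'\Theta_{ef}a_f .
\]
The vectors $g_e$ are the columns of $A\diag(s')(\Theta-\diag\Theta)$. This matrix has norm at most one, because $\Theta$ and its diagonal both lie between $0$ and $I$. Hence
\[
\Big\|\sum_e|a_e|^2g_eg_e^\tran\Big\|\le\zeta^2,\qquad
\Big\|\sum_e|g_e|^2a_ea_e^\tran\Big\|\le\max_e|g_e|^2 .
\]
Since $\sum_f\Theta_{ef}^2|a_f|^2\le\zeta^2$, inequality \eqref{eq:khin2} gives $\E\max_e|g_e|^q\le n^2(C\sqrt q\,\zeta)^q$. Now apply \eqref{eq:dec}, and then \eqref{eq:khin2} conditionally on $s'$. This yields $(\E\|\Psi\|^q)^{1/q}\le Cq\zeta$. Both claims follow from Markov's inequality and $\exp(-q)\le n^{-20}$.
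\end{proof}

\begin{lemma}[Error in one phase]\label{lem:error}
With probability at least $1-2Tn^{-20}$, we have $\|X_T\|\le168\sqrt\d+\eta$.
\end{lemma}

\begin{proof}
Condition on the past at time $t$. Let $\Pi$ project onto the eigenvectors of $X_t$ whose eigenvalues exceed $4\lambda$ in absolute value. For an active edge,
\[
2^p|\Pi u_e|\le|(X_t/\lambda_t)^pu_e|\le\sqrt\d\le1 .
\]
We apply Lemma~\ref{lem:deloc} with $\zeta=2^{-p}$. Since $\eta\d_0\ge c_0\e^3/(2p^{5/2}\log n)$, we have $C\zeta\log n\le\eta\d_0$ when $C_1$ is large enough in terms of $c_0$. So with conditional probability at least $1-2n^{-20}$,
\[
\|\Pi Y_t\Pi\|\le\eta^2\d,\qquad\|Y_t\Pi\|^2\le2\eta^2\d .
\]
Assume these bounds. For a vector $y$ write $y_1=\Pi y$ and $y_2=y-y_1$. Then
\begin{align*}
|y^\tran X_{t+1}y|
&\le(\|X_t\|+\eta^2\d)|y_1|^2+2\|Y_t\Pi\|\,|y_1||y_2|+(4\lambda+\eta)|y_2|^2\\
&\le(\|X_t\|+\eta^2\d+2\eta^2\d/\lambda)|y_1|^2+(5\lambda+\eta)|y_2|^2 .
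\end{align*}
Thus $\|X_{t+1}\|\le\max\{\|X_t\|+2\eta^2\sqrt\d,\ 5\lambda+\eta\}$. If this holds at all $T=4/\eta^2$ steps, then $\|X_T\|\le5\lambda+\eta+8\sqrt\d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:core}]
In the exceptional cases of Algorithm~\ref{alg} we have $|E|\le C/\e^2$, and there is nothing to prove. So let $n$ be large and $\e\ge1/n$. For large $C_1$ we have $p\ge\max\{J,4\}$.

\emph{Error.} After the initial sampling, the matrices $(w_e-1)v_ev_e^\tran$ are independent and centered. Each has norm at most $\d_0$, and their expected squares sum to at most $\d_0I$. By Bernstein's inequality, their sum has norm at most $\e/2$ except with probability $2n^2\exp(-\e^2/(10\d_0))\le n^{-10}$.

Let $\mathcal G_j$ be the event that this bound holds and that the bound of Lemma~\ref{lem:error} holds in phases $1,\dots,j$. A phase changes $\sum_ew_ev_ev_e^\tran$ by $2X_T$. So on $\mathcal G_j$ the error after phase $j$ is at most
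\[
\frac\e2+\sum_{i=1}^J2(168\sqrt{\d_i}+\eta)\le\frac\e2+C\sqrt{c_0}\,\e+\frac{2\e}{p^{3/2}}\le\e ,
\]
provided $c_0$ is small. In particular $\sum_ew_ev_ev_e^\tran\preceq2I$, so the assumption $S\preceq I$ holds in the next phase. By induction, $\mathcal G_J$ fails with probability at most $n^{-10}+2JTn^{-20}\le n^{-2}$.

\emph{Size.} Let $m_j$ be the number of positive weights after phase $j$, and let $a_j=\d_j\E[m_j\one_{\mathcal G_j}]$. Then $a_0\le N$. Every step preserves the expectation of $w_e|v_e|^2$, so $\E\nu=N/2$ in each phase. Lemma~\ref{lem:progress}, applied on $\mathcal G_{j-1}$, gives $a_j\le\frac67a_{j-1}+N$. Hence $a_J\le7N$. Since $\d_J\ge\frac78c_0\e^2$ and $|E|\le n^2$, we get $\E m_J\le8N/(c_0\e^2)+1$.

\emph{Radius.} If $\Theta$ is the Gram matrix of the $u_e$, then $|X_t^ku_e|^2=[\Theta(\diag(x)\Theta)^{2k}]_{ee}$. Thus $\sigma_e(t)$ is determined by the current state within distance $Cp\rho$ of $e$. There are $JT$ steps, so the radius is at most $CJTp\rho\le C\rho p^7/\e^2$.
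\end{proof}

\section{Proofs of results in Section~\ref{sec:neighborhood}}

For $F\subseteq E$, let $I_F$ denote the projection of $\R^E$ onto the coordinates in $F$.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $Z$ be the $E\times E$ matrix whose row $e$ is $z_e$ if the overlap of $e$ is at most $K$, and zero otherwise. Then $Z$ annihilates gradients, and $\|I-Z\|_{\mathrm F}^2\le\a_rn+b_K$. Gershgorin's theorem gives $\|Z\|^2=\|ZZ^\tran\|\le K$.

Let $k=\lceil\sqrt K\rceil$, and let $g$ be the polynomial of degree $k$ defined by
\[
g(\sin^2\phi)=\frac{\sin((2k+1)\phi)}{(2k+1)\sin\phi}.
\]
It satisfies $g(0)=1$. For $s\in[0,1]$ it satisfies $|g(s)|\le1$ and $\sqrt s\,|g(s)|\le1/(2k+1)$. Therefore $M=(I-Z)\,g(Z^\tran Z/K)$ fixes every gradient, and
\[
\|M\|\le1+\frac{\sqrt K}{2k+1}\le2,\qquad\|M\|_{\mathrm F}^2\le\a_rn+b_K .
\]
The rows of $M/2$ have range at most $Cr\sqrt K$. Apply Theorem~\ref{thm:core} to them with accuracy $\e/4$. On the event of success, every gradient $\theta$ satisfies
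\[
\Big|\sum_e(w_e-1)\theta_e^2\Big|=\Big|\sum_e(w_e-1)(M\theta)_e^2\Big|\le\e|\theta|^2,
\]
which is \eqref{eq:strong}. The size bound follows because $\a_rn\ge1$ whenever $E\ne\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\tau\in(0,1/2]$ be a parameter. We first choose about $\a_rn$ edges that determine the vectors orthogonal to all short cycles, up to a subspace of small dimension. We then treat that subspace with Theorem~\ref{thm:core}.

\emph{Step 1: local approximate projections.}
Let $Q=\sum zz^\tran$, where $z$ runs over the signed indicator vectors of the cycles of length at most $2r+2$. For $F\subseteq E$ put $A_F=Q+I_F$. This is a positive semidefinite integer matrix of norm at most some $L=L(\Delta,r)\ge2$. Let $\Pi_F$ be the projection onto its kernel, and let $N_F=\Tr\Pi_F$.

The fundamental cycles of a breadth-first tree grown from $e$ have length at most $2r+2$ and span the cycle space of $B_r(e)$. Hence $\Pi_\emptyset\preceq P_{B_r(e)}$ for every $e$. Comparing diagonal entries gives $N_\emptyset\le\a_rn$.

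Following \cite{Luck}, observe that the product of the nonzero eigenvalues of $A_F$ is a positive integer. So for $s\in(0,1)$, at most $|E|\log L/\log(1/s)$ eigenvalues lie in $(0,s]$. The matrix $M_F=(I-A_F/L)^k$ therefore satisfies $\Pi_F\preceq M_F\preceq I$ and
\begin{equation}\label{eq:luck}
\Tr M_F-N_F\le|E|\Big(\frac{\log L}{\log(1/s)}+\exp(-sk/L)\Big)\le\tau^2|E|
\end{equation}
for suitable $s$ and $k$ that depend only on $\Delta,r,\tau$. Row $e$ of $M_F$ is determined by $G$ and $F$ within distance $Ckr$ of $e$.

\emph{Step 2: about one edge for each dimension.}
Start from $F_0=\emptyset$. Given $F_j$, form $F_{j+1}$ by adding each edge $e$ independently with probability $\tau(M_{F_j})_{ee}$. Write $\Pi=\Pi_{F_j}$ and $N_j=N_{F_j}$. The sampled set can be coupled to contain a set $U$ that includes each $e$ independently with probability $\tau\Pi_{ee}$.

Vectors in the new kernel lie in the old one and vanish on $U$. So $N_j-N_{j+1}$ is at least the rank of the Gram matrix $\Theta$ of the unit vectors $\Pi\one_e/\sqrt{\Pi_{ee}}$, $e\in U$. Since $2s-s^2\le1$ for real $s$,
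\[
\operatorname{rank}\Theta\ge2\Tr\Theta-\Tr\Theta^2=|U|-\sum_{e,f\in U,\ e\ne f}\frac{\Pi_{ef}^2}{\Pi_{ee}\Pi_{ff}} .
\]
Taking expectations and using $\sum_{e,f}\Pi_{ef}^2=N_j$, we obtain
\begin{equation}\label{eq:drop}
\E N_j-\E N_{j+1}\ge\tau(1-\tau)\E N_j .
\end{equation}
Stop after $j_0=\lceil2\tau^{-1}\log(1/\tau)\rceil$ steps, and let $F=F_{j_0}$. Then $\E N_F\le(1-\tau/2)^{j_0}|E|\le\tau|E|$. By \eqref{eq:luck} and \eqref{eq:drop},
\[
\E|F|\le\sum_{j<j_0}\tau\big(\E N_j+\tau^2|E|\big)\le\frac{N_\emptyset}{1-\tau}+3\tau|E|\le\a_rn+5\tau|E| .
\]

\emph{Step 3: the remaining subspace.}
Condition on $F$. Apply Theorem~\ref{thm:core} with $\e=1/8$ to the vectors
\[
v_e=2^{-1/2}\big(M_F\one_e,\ \sqrt\tau\,\one_e\big)\in\R^E\oplus\R^E .
\]
Their Gram matrix is $(M_F^2+\tau I)/2\preceq I$, and by \eqref{eq:luck} its expected trace is at most $2\tau|E|$. Let $F'$ be the set of edges that receive positive weight, and output $H=F\cup F'$ without weights. Then $\E|H|\le\a_rn+C\tau\Delta n+C$. This is at most $(\a_r+\gamma)n$ for small $\tau$ and large $n$. The radius is at most $C'(\log\log n)^7$.

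Suppose the conclusion of Theorem~\ref{thm:core} holds. Testing it on $(0,\one_e)$ gives $w_e\le1+1/(4\tau)\le1/\tau$. Let $\theta$ be a gradient and let $y=M_F\theta$. Testing on $(\theta,0)$ gives
\[
|y|^2\le\tfrac14|\theta|^2+\sum_ew_ey_e^2\le\tfrac14|\theta|^2+\tau^{-1}|I_Hy|^2 .
\]
Since $(I-M_F)^2\preceq I-M_F\preceq kA_F$ and $Q\theta=0$, we also have $|\theta-y|^2\le k|I_H\theta|^2$. Hence $|I_Hy|^2\le4k|I_H\theta|^2$, and
\[
|\theta|^2\le2|y|^2+2|\theta-y|^2\le\tfrac12|\theta|^2+\frac{10k}\tau|I_H\theta|^2 .
\]
This says that $L_H\succeq\frac\tau{20k}L_G$. The bound $L_H\preceq L_G$ holds for every unweighted subnetwork.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $L_H\preceq c^{-1}L_G$, then every weight is at most $\Delta/c$. So whenever a valid method succeeds, the edge set of its output satisfies
\begin{equation}\label{eq:support}
|I_H\theta|\ge a|\theta|\quad\text{for all gradients }\theta,
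\end{equation}
where $a=c/\sqrt\Delta$. We may assume $a\le1$.

Let $o$ be a uniform node of $G_n$. Pass to a subsequence along which $\E|H_n|/n$ tends to its lower limit and $(G_n,H_n,o)$ converges locally in distribution, say to $(\mathbf G,\mathbf H,o)$. The limit is unimodular. Consider uniformly bounded operators $A$ on $\ell^2(E(\mathbf G))$ that are equivariant functions of $(\mathbf G,\mathbf H)$, and put
\[
\tr A=\tfrac12\E\sum_{e\ni o}\langle A\one_e,\one_e\rangle .
\]
This functional is positive, and $\tr(AB)=\tr(BA)$ by the mass transport principle \cite[Section 5]{AL}. Let $P$ project onto the orthogonal complement of all finite cycles of $\mathbf G$. It is the strong limit of $P_B$ along growing balls $B$. Thus
\[
\tr P=\a_\infty,\qquad\tr I_{\mathbf H}=\lim\E|H_n|/n .
\]

We claim that $PI_{\mathbf H}P\succeq a^2P$ almost surely. Write $B^k$ for the induced ball of radius $k$ around $o$. Fix $s,r\ge1$ and $\beta>0$. In $G_n$ put $P'=P_{B^{r+s}}$ and $P''=P_{B^{2R_n}}$. For large $n$, every edge $e$ of $B^s$ satisfies
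\[
B_r(e)\subseteq B^{r+s}\subseteq B^{2R_n}\subseteq B_{3R_n}(e).
\]
The difference $P'-P''$ is a projection. So every unit vector $y$ supported on $B^s$ satisfies
\[
|(P'-P'')y|^2\le\sum_{e\in B^s}(P'-P'')_{ee}\le g:=\sum_{e\in B^s}\big(\Res_r(e)-\Res_{3R_n}(e)\big).
\]
Moreover $\E g\le C_{\Delta,s}\,(\a_r(G_n)-\a_{3R_n}(G_n))$.

Run the method, with the same seeds, on the network that consists of $B^{2R_n}$ and enough isolated nodes to make $n$ in total. For large $n$ its output $H'$ agrees with $H_n$ on $B^{r+s}$, which contains the support of $P'y$. The vector $P''y$ is a gradient on this network. By \eqref{eq:support}, with probability $1-o(1)$ all such $y$ satisfy
\[
|I_{H_n}P'y|=|I_{H'}P'y|\ge a|P''y|-\sqrt g\ge a|P'y|-2\sqrt g .
\]
Consider the event that $|I_{H_n}P'y|\ge a|P'y|-\beta$ for all unit $y$ supported on $B^s$. It depends only on the marked ball $B^{r+s}$. By Markov's inequality and \eqref{eq:stable}, the corresponding event for $(\mathbf G,\mathbf H,o)$ fails with probability at most
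\[
4C_{\Delta,s}\,\beta^{-2}\Big(\lim_n\a_r(G_n)-\a_\infty\Big).
\]
Let $r\to\infty$, then $\beta\to0$, then $s\to\infty$. We find that almost surely $|I_{\mathbf H}Py|\ge a|Py|$ for all finitely supported $y$. This proves the claim.

Let $A=I_{\mathbf H}P$ and $h(x)=1-(1-x)^k$. Since $h(0)=0$, the trace property gives $\tr h(A^*A)=\tr h(AA^*)$. The claim gives $h(A^*A)\succeq h(a^2)P$, while $h(AA^*)\preceq I_{\mathbf H}$. Letting $k\to\infty$, we conclude that $\tr P\le\tr I_{\mathbf H}$.
\end{proof}

\section{Proofs of results in Section~\ref{sec:dense}}

\begin{proof}[Proof of Corollary~\ref{cor:additive}]
Ignore isolated nodes. For $e=(i,j)$ let $v_e=(\one_i/\sqrt{d_i}-\one_j/\sqrt{d_j})/\sqrt2$. These vectors have bounded range, and
\[
\sum_ev_ev_e^\tran=\tfrac12D^{-1/2}L_GD^{-1/2}\preceq I,\qquad\sum_e|v_e|^2\le n/2 .
\]
Apply Theorem~\ref{thm:core} with accuracy $\e/2$.
\end{proof}

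\begin{proof}[Proof of Theorem~\ref{thm:curv}]
Call an edge $e=(i,j)$ good if $\kappa(e)\ge-2+\gamma$. All other edges are kept with weight one. For a good edge we have $W_1(m_i,m_j)\le3-\gamma$. So an optimal coupling puts mass at least $\gamma/3$ on pairs $(k,k')$ at distance at most two. Let $\xi_e$ be this coupling conditioned on such pairs. Its marginals are at most $3/(\gamma d_i)$ and $3/(\gamma d_j)$ at every node. For each pair choose a \emph{hub} $h=h(k,k')$ that is equal or adjacent to each of $k$ and $k'$. Ties in these choices are broken using the seeds.

View $\theta\in\R^E$ as an antisymmetric function $\theta(i,j)$. For each node $h$, consider functions $\psi$ on $h$ and its neighbors with $\psi(h)=0$. Let $\psi_h$ be the one that minimizes
\[
\sum_{k\sim h}\big(\psi(k)-\theta(h,k)\big)^2
+\sum\xi_e(k,k')\big(\psi(k')-\psi(k)-\theta(k,i)-\theta(i,j)-\theta(j,k')\big)^2 .
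\]
The second sum is over good edges $e=(i,j)$ and pairs $(k,k')$ with hub $h$. The minimizer is unique and linear in $\theta$. For good $e$ define
\[
(M\theta)_e=\sum_{k,k'}\xi_e(k,k')\big[\theta(i,k)+\psi_h(k')-\psi_h(k)+\theta(k',j)\big],\qquad h=h(k,k').
\]
If $\theta$ is the gradient of $x$, then $\psi_h(k)=x_k-x_h$, and so $(M\theta)_e=\theta_e$. The rows of $M$ have bounded range.

The bounds on the marginals give
\[
\sum_e\sum_{k,k'}\xi_e(k,k')\big(\theta(i,k)^2+\theta(j,k')^2\big)\le\frac6\gamma|\theta|^2 .
\]
In a least squares problem, the fitted vector is no longer than the data vector. Summing this fact over all hubs yields
\[
\sum_h|\psi_h|^2+\sum_e\sum_{k,k'}\xi_e(k,k')\big(\psi_h(k')-\psi_h(k)\big)^2\le\frac C\gamma|\theta|^2 .
\]
By Jensen's inequality and the last two displays, $\|M\|^2\le C_2/\gamma$ for an absolute constant $C_2\ge1$.

Next, $(M\theta)_e$ is a signed sum of four averages of the variables $\theta(\cdot,\cdot)$ and $\psi_h(\cdot)$. In each average every variable has weight at most $3\gamma^{-1}(1/d_i+1/d_j)$, and the same quantity bounds the sum of the squared weights. The Cauchy--Schwarz inequality gives
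\[
(M\theta)_e^2\le C\gamma^{-2}(1/d_i+1/d_j)|\theta|^2 .
\]
Since $\sum_{(i,j)\in E}(1/d_i+1/d_j)\le n$, it follows that $\|M\|_{\mathrm F}^2\le Cn/\gamma^2$.

Apply Theorem~\ref{thm:core} to the rows of $\sqrt{\gamma/C_2}\,M$ with accuracy $\gamma\e/C_2$. Here $N\le Cn/\gamma$, which gives the size bound. Property \eqref{eq:strong} follows as in the proof of Theorem~\ref{thm:linear}.
\end{proof}

\section{Proof of the result in Section~\ref{sec:radius}}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
Let $d=\lceil16C_0\rceil$. By \cite{ES} there is a $d$-regular network $G_0$ of girth at least $2R+3$ with $k\le d^{C(R+1)}$ nodes. It has $m=dk/2$ edges. Suppose that $R$ is below the asserted bound, with $c$ small. Then $m\le\frac12\log\log n$ in the general case, and $m\le(\log n)^{1/3}$ in the case of short seeds.

Run the method on $\lfloor n/k\rfloor$ disjoint copies of $G_0$, padded with isolated nodes. The outputs on the copies have the same law, so each has expected size at most $2C_0k\le m/4$. By Markov's inequality, some fixed set $F$ with $|F|\le m/2$ is the edge set of the output on $G_0$ with probability $\pi\ge2^{-m-1}$.

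Form a double cover $G_1$ of $G_0$ with two sheets. The lifts of the edges of $F$ stay within a sheet, and the lifts of all other edges cross between the sheets. By the girth condition, each neighborhood of radius $R$ in $G_1$ projects isomorphically onto one in $G_0$. Let $\omega_e^0,\omega_e^1$ be the seeds of the two lifts of $e$.

Suppose that for each of the $2^m$ ways of choosing one of these two seeds for every $e$, the output on $G_0$ has edge set $F$. Then the output on $G_1$ contains no crossing edge. The indicator $x$ of one sheet then satisfies
\[
x^\tran L_Hx=0,\qquad x^\tran L_{G_1}x=2(m-|F|)\ge m,\qquad x^\tran Dx=2m,
\]
so \eqref{eq:additive} fails for $\e=1/3$.

Applying the Cauchy--Schwarz inequality once for each edge shows that the supposed event has probability at least $\pi^{2^m}$. With short seeds its probability is also at least $\pi2^{-m\sqrt{\log n}}$, as we see by requiring $\omega_e^0=\omega_e^1$ for all $e$. In the respective cases these bounds exceed $n^{-1/4}$.

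Finally, run the method on $\lfloor n/(2k)\rfloor\ge\sqrt n$ disjoint copies of $G_1$, padded with isolated nodes. The copies fail independently. So the method succeeds with probability at most $\exp(-n^{1/4})<1/2$, a contradiction.
\end{proof}

\end{document}
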